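# Short Proofs for Optimal Robust Memorization with ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network memorizes a dataset robustly if it returns the correct label on a whole ball around each sample. Yu, Gao and Zhang (2024) proved three main theorems about this task, and we give shorter, self-contained proofs of all three at full strength. First, NP-hardness for depth 2 and width 2 follows from graph 3-coloring by one concavity argument. Second, the optimal robust network for $N$ samples in $\mathbb{R}^n$ is given by one repeated block, in which the same neurons store the input and measure its distance to a sample. The width lower bound takes a few lines. Finally, replacing one part of this block gives the optimal Lipschitz constant, with $O(Nn)$ parameters instead of $O(Nn\log n)$.

## 1 Introduction

The memorization problem asks how large a network must be to fit a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^N\subset\mathbb R^n\times[L]$. In its robust form, the label $y_i$ must survive every perturbation of $x_i$ whose $L_\infty$ norm is at most a budget $\mu$. Let $\lambda$ be the least distance between samples with different labels. Then $\mu<\lambda/2$ is necessary, and an architecture is called optimal if it can attain every such budget.

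Yu, Gao and Zhang (2024), cited below as YGZ, answered three questions about robust memorization in their Theorems 1.1–1.3. The second theorem gives their paper its title, while the first has by far the longest proof. We reprove all three. The only outside result we use is the NP-completeness of 3-coloring.

**Question Q1**: How hard is it to decide whether a prescribed architecture can memorize a dataset robustly?

**Theorem 1.1** (Informal). *For every budget $\alpha\ge0$, this decision problem is NP-hard for networks of depth 2 and width 2.*

The proof of YGZ, the only one we know, starts from reversible 6-SAT. It determines the signs of the output weights, splits on the sign of the output bias, and establishes eleven intermediate claims. We instead color the vertices of a graph by the neurons active on them, so no estimate on the unknown weights is needed. The argument also works for every fixed width $k\ge2$.

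**Question Q2**: Which architectures are optimal for every dataset?

**Theorem 1.2** (Informal). *If $N>n$, width at least $n$ is necessary. Width $3n+1$, depth $2N+1$ and $O(Nn)$ parameters are always sufficient, and the network can be computed in polynomial time.*

The original proof is already elementary, and our gain is smallest here. We keep two ideas of YGZ: a kernel vector for the lower bound, and a maximum of bump functions for the upper bound. We remove their separate channel holding a shifted copy of the input, together with the shift constant and the restricted domain on which that copy is valid. Instead, the origin moves from one sample to the next. A six-row table then replaces their twelve layer formulas.

**Question Q3**: For two classes, can the parameters stay bounded as $\mu$ approaches $\lambda/2$?

**Theorem 1.3** (Informal). *Every dataset with labels $\pm1$ is interpolated by a network with the optimal Lipschitz constant $2/\lambda$, width $O(n)$, depth $O(N+\log n)$, and $O(Nn)$ parameters of magnitude $O(\max_i\|x_i\|_\infty+1/\lambda)$.*

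YGZ obtain depth $O(N\log n)$ and $O(Nn\log n)$ parameters from a second construction, which tracks the nearest sample and is verified by an induction with several cases. We reuse the network of Theorem 1.2 with a different bump.

## 2 Related Work

**Memorization.** Bounds on the size of interpolating networks go back to Baum (1988). For separated data, Vardi et al. (2021) showed that constant width and $\widetilde O(\sqrt N)$ parameters suffice when robustness is not required.

**Robust Memorization.** Egosi et al. (2025) relate the width to the attainable budget. Their constructions include narrower but deeper networks that treat one coordinate at a time. Kim et al. (2025) bound the number of parameters in terms of $\mu/\lambda$. They also extend the width lower bound of YGZ down to the threshold $\lambda/4$, which appears in our Theorem 4.3. Updating a running maximum while carrying the input forward is a standard device; see Hanin & Sellke (2017).

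**Lipschitz Interpolation.** The formula used in Section 5 is that of McShane (1934). Petersen & Zech (2024, Theorem 9.6) realize a formula of this type for the $L_1$ norm with $O(Nn)$ parameters. Hong et al. (2026, Proposition 3.5) also treat the $L_\infty$ norm. Those networks handle the samples in parallel, so their width grows with $N$, which Theorem 1.3 does not allow.

**Computational Complexity.** Blum & Rivest (1992) proved hardness of training small threshold networks. Encoding vertices as unit vectors and edges as midpoints is a textbook reduction for intersections of half-spaces (Shalev-Shwartz & Ben-David, 2014, exercises of Chapter 8), and we borrow it. Hardness of exact fitting with ReLU networks was proved by Bakshi et al. (2019), Boob et al. (2022) and Goel et al. (2021). The last of these uses a coloring problem, followed by a second reduction to allow negative output weights. Those results prescribe the output values, whereas classification prescribes only their side of a threshold. Our observation is that, on the textbook encoding, two ReLUs with arbitrary output weights provide exactly three colors.

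## 3 Preliminaries

We write $x^{(j)}$ for the $j$-th coordinate of $x$, $e_j$ for the $j$-th unit vector, and $\mathbb B(x,\mu)$ for the closed $L_\infty$ ball. The maps $\sigma(z)=\max\{z,0\}$ and $|z|$ act on vectors coordinatewise, as does subtraction of a scalar. We assume $n\ge2$.

A *network* of *depth* $D+1$ is a function $\mathcal F(x)=W_{D+1}X_D+\beta_{D+1}\in\mathbb R$, where
$$X_0=x,\qquad X_l=\sigma(W_lX_{l-1}+\beta_l)\quad(l\in[D]).$$
The coordinates of $X_l$ are the *neurons of layer $l$*, and the *width* is the largest number of neurons in one of the layers $1,\dots,D$. As in YGZ, the number of *parameters* counts only the weights and biases that are allowed to be nonzero. In the constructions of Sections 4.3 and 5, their positions depend only on $n$ and $N$.

**Definition 3.1.** For a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ with at least two distinct labels, put
$$\lambda=\min_{y_i\ne y_j}\|x_i-x_j\|_\infty,\qquad M=\max_i\|x_i\|_\infty .$$
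We always require $\lambda>0$. Note that $\lambda\le2M$.

**Definition 3.2.** Let $\widehat{\mathcal F}(x)$ be the element of $[L]=\{1,\dots,L\}$ nearest to $\mathcal F(x)$, with any fixed rounding rule for ties. We call $\mathcal F$ a *robust memorization of $\mathcal D$ with budget $\mu$* if $\widehat{\mathcal F}=y_i$ on $\mathbb B(x_i,\mu)$ for every $i$.

## 4 Optimal Robust Memorization

Theorem 1.1 is made precise in Theorem 4.1, and Theorem 1.2 in Theorems 4.3 and 4.4. These contain Theorems 4.1, 4.3 and 4.8 of YGZ, respectively. The proofs are given in full.

### 4.1 Robust Memorization with Two Neurons Is NP-Hard

Deciding whether a graph has a proper vertex coloring with three colors is NP-complete (Garey et al., 1976).

**Theorem 4.1.** *Fix $\alpha\ge0$. It is NP-hard to decide whether a dataset has a robust memorization of depth 2 and width 2 with budget $\alpha$. This holds even for datasets with labels $1,2$ and $\lambda>2\alpha$.*

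**Proof.** Take a graph on $[n]$ with at least one edge, and let $T=8n\lceil\alpha\rceil+1$. The dataset consists of
$$x_v=2Te_v\ \text{ with label 2 for each vertex }v,\qquad x_{uv}=\tfrac12(x_u+x_v)\ \text{ with label 1 for each edge }uv.$$
It is computable in polynomial time, and $\lambda=T>2\alpha$.

**Step 1. A 3-coloring gives a robust network.** Name the colors $(2,-2)$, $(-2,2)$ and $(1,1)$. The function $s(p,q)=\sigma(p)+\sigma(q)$ equals 2 at each color and is at most 3 at a sum of two different colors. Let $U\in\mathbb R^{2\times n}$ have the color of $v$ as its $v$-th column, and put
$$\mathcal F(x)=s(Ux)/T-2.$$
Then $\mathcal F(x_v)=2$ and $\mathcal F(x_{uv})\le1$. A perturbation of norm at most $\alpha$ changes $\mathcal F$ by at most $4n\alpha/T<1/2$, so $\mathcal F$ is robust.

**Step 2. A robust network gives a 3-coloring.** Suppose that
$$\mathcal F=c+c_1\sigma(\ell_1)+c_2\sigma(\ell_2),$$
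with $\ell_1,\ell_2$ affine, classifies the samples correctly. Then $\mathcal F$ is strictly larger at every $x_v$ than at every edge sample. Put $P=\{j:c_j>0\}$, and color $v$ by the set
$$S_v=\{j\in P:\ell_j(x_v)>0\}.$$

Suppose that $S_u=S_v$ for an edge $uv$. On the segment $[x_u,x_v]$, the terms of $\mathcal F$ with $j\in P$ are affine and the others are concave. Hence $\mathcal F(x_{uv})\ge\frac12(\mathcal F(x_u)+\mathcal F(x_v))$, a contradiction. So the coloring is proper.

If $|P|\le1$, there are at most two colors. If $|P|=2$, the color $\emptyset$ does not occur, since $S_v=\emptyset$ would give $\mathcal F(x_v)=c=\min\mathcal F$. In both cases at most three colors are used. ∎

*Remark* 4.2. Step 2 reads the coloring directly from the network, so computing a robust network when one exists is also NP-hard. Appendix A treats larger widths.

### 4.2 A Necessary Condition on the Width

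**Theorem 4.3.** *For $N\ge n+1$, there is a dataset of size $N$ with $\lambda=1$ that has no robust memorization of width less than $n$ with budget $1/4$.*

**Proof.** Give label 1 to the origin. Give label 2 to $e_1,\dots,e_n$ and to $ke_1$ for $2\le k\le N-n$. If $\mathcal F$ has width less than $n$, then $W_1z=0$ for some $z\ne0$. Scale $z$ so that $z^{(s)}=\|z\|_\infty=1$ for some $s$. The points
$$\tfrac12e_s-\tfrac14z\in\mathbb B(0,\tfrac14),\qquad \tfrac12e_s+\tfrac14z\in\mathbb B(e_s,\tfrac14)$$
need different labels, but they have the same image under $W_1$. ∎

### 4.3 An Optimal Robust Network

**Theorem 4.4.** *Let $\mathcal D\subset\mathbb R^n\times[L]$ have size $N$, let $0\le\mu<\lambda/2$, and put $K=L/(\lambda-2\mu)$. One can construct in polynomial time a network $\mathcal F$ that equals $y_i$ on $\mathbb B(x_i,\mu)$ for every $i$. It has width $3n+1$, depth $2N+1$, and at most $(N-1)(12n+5)+2$ parameters, each of absolute value at most $\max\{2M,K\}$.*

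**Proof. Step 1. The function.** Number the samples so that $y_N$ is the smallest label. Put $v_i=y_i/K\in(0,\lambda-2\mu]$ and
$$E_i=v_i-\sum_{j=1}^n\sigma\big(|x^{(j)}-x_i^{(j)}|-\mu\big),\qquad t_i=\max\{v_N,E_1,\dots,E_i\},\qquad \mathcal F=Kt_{N-1}. \tag{1}$$
Let $x\in\mathbb B(x_s,\mu)$. If $y_i=y_s$, then $E_i\le v_s$. If $y_i\ne y_s$, then $\|x-x_i\|_\infty\ge\lambda-\mu$, so $E_i\le v_i-(\lambda-2\mu)\le0$. Also $v_N\le v_s$. The value $v_s$ occurs in the maximum $t_{N-1}$, as $E_s$ if $s<N$ and as $v_N$ otherwise. Thus $\mathcal F(x)=Kv_s=y_s$.

**Step 2. The network.** Put $a_i=\sigma(x-x_i)$ and $b_i=\sigma(x_i-x)$. For all $x\in\mathbb R^n$,
$$a_i-b_i=x-x_i,\qquad a_i+b_i=|x-x_i|,\qquad t_i=t_{i-1}+\sigma(E_i-t_{i-1}). \tag{2}$$
Since $a_i,b_i,t_i\ge0$, they pass through $\sigma$ unchanged. For $i=1,\dots,N-1$, the identities (2) therefore give the following neurons.

| Layer | Neurons | Formula in terms of the preceding layer | Parameters |
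|---|---|---|---|
| $2i-1$ | $a_i,\ b_i$ | $\sigma(\pm(a_{i-1}-b_{i-1}+x_{i-1}-x_i))$ | $6n$ |
| $2i$ | $a_i,\ b_i$ | $\sigma(a_i),\ \sigma(b_i)$ | $2n$ |
| $2i$ | $r_i$ | $\sigma(a_i+b_i-\mu)$ | $3n$ |
| $2i+1$ | $h_i$ | $\sigma(v_i-\sum_jr_i^{(j)}-t_{i-1})$ | $n+2$ |
| $2i+1$ | $t_{i-1}$ | $\sigma(t_{i-1})$ | $1$ |
| $2i+2$ | $t_i$ | $\sigma(t_{i-1}+h_i)$ | $2$ |

To start, $a_1,b_1$ are computed directly from $x$, and $t_0=v_N$ is a constant neuron in layer 2. The output $Kt_{N-1}$ is read from layer $2N$, so the depth is $2N+1$.

Even layers have at most $3n+1$ neurons, and odd layers have at most $2n+2\le 3n+1$. The table uses at most $12n+5$ parameters for each $i$, while $t_0$ and the output use one each. Every bias has absolute value at most $2M$. Every weight is $\pm1$ or $K$, and $1\le\max\{2M,K\}$ because $2MK\ge L$. Finally, $\lambda$ and all parameters are obtained in $O(N^2n)$ arithmetic operations. ∎

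## 5 Optimal Robust Memorization via the Lipschitz Constant

Let $\mathrm{Lip}_\infty(\mathcal F)$ be the Lipschitz constant of $\mathcal F$ on $\mathbb R^n$ for the $L_\infty$ norm. In this section the labels may be arbitrary real numbers. Every function interpolating $\mathcal D$ has Lipschitz constant at least
$$\Lambda=\max_{y_i\ne y_j}\frac{|y_i-y_j|}{\|x_i-x_j\|_\infty}.$$

**Theorem 5.1.** *One can construct in polynomial time a network $\mathcal F$ with $\mathcal F(x_i)=y_i$ for all $i$ and $\mathrm{Lip}_\infty(\mathcal F)=\Lambda$. It has width at most $6n$, depth $2N+\lceil\log_2n\rceil$, and at most $24Nn$ parameters, each of absolute value at most $\max\{1,2M,\Lambda,|\min_iy_i|\}$.*

**Proof. Step 1. The function.** Again let $y_N$ be the smallest label. Put $v_i=(y_i-y_N)/\Lambda\in[0,2M]$, and replace (1) by
$$E_i=v_i-\|x-x_i\|_\infty,\qquad t_i=\max\{v_N,E_1,\dots,E_i\},\qquad\mathcal F=y_N+\Lambda t_{N-1}.$$
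A maximum of 1-Lipschitz functions is 1-Lipschitz, so $\mathrm{Lip}_\infty(\mathcal F)\le\Lambda$. At $x=x_s$, every term of $t_{N-1}$ is at most $v_s$ by the choice of $y_N$ and $\Lambda$, and one term equals $v_s$. Hence $\mathcal F(x_s)=y_s$, which also forces $\mathrm{Lip}_\infty(\mathcal F)=\Lambda$.

**Step 2. The network.** We replace the row $r_i$ of the table by the usual binary tree of maxima. Let $d=\lceil\log_2n\rceil$, and pad the list of coordinates of $a_i+b_i$ with zeros to length $2^d<2n$. One round splits the list into pairs $(p,q)$ and replaces each pair by
$$\max\{p,q\}=\sigma(p)+\sigma(q-p),$$
which is valid since $p\ge0$. After $d$ rounds, $\|x-x_i\|_\infty$ is a sum of two neurons. The tree has $2^d+\dots+2\le4n-2$ neurons, each with at most four weights $\pm1$ and no bias.

Put these rounds in layers $2i,\dots,2i+d-1$. Delay $t_0$ and the last three rows of the table by $d-1$ layers, and let $h_i$ use the output of the tree in place of $\sum_jr_i^{(j)}$. By (2), the resulting network computes $\mathcal F$ on $\mathbb R^n$, with depth $2N+d$.

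A layer meets different trees in different rounds, so it contains at most $4n-2$ tree neurons in total. It contains at most $2n+2$ other neurons, so the width is at most $6n$. Each $i$ uses at most $8n+4(4n-2)+7<24n$ parameters, and $t_0$ and the output use three more. The hidden weights are $\pm1$, the hidden biases have absolute value at most $2M$, and the output parameters are $\Lambda$ and $y_N$. All are obtained in $O(N^2n)$ arithmetic operations. ∎

*Remark* 5.2. For labels $\pm1$ we have $\Lambda=2/\lambda$. Hence $y_i\mathcal F(x)\ge1-2\|x-x_i\|_\infty/\lambda$, and the sign of this single network is correct for every budget below $\lambda/2$. Since $2M\Lambda\ge2$, its parameters are bounded by $\max\{2M,2/\lambda\}$. This proves Theorem 1.3, and with it Theorem 5.2 of YGZ.

## 6 Conclusion

The three main theorems of YGZ follow from a coloring by active neurons, a kernel vector, and one network for a running maximum. The shorter proofs also give hardness at every fixed width $k\ge2$ and remove a factor $\log n$ from the size of the Lipschitz network. We have not revisited the supplementary results of YGZ, such as their lower bounds for depth 2.

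**Problems for further study.** In our hard instances, as in those of YGZ, the ratio $\alpha/\lambda$ is $O(1/n)$. Is there an equally short reduction in which this ratio is a positive constant? Our concavity argument is also specific to depth 2, and it would be interesting to find a substitute for deeper architectures.

## A Hardness for Every Fixed Width

**Proposition A.1.** *Theorem 4.1 remains true with any fixed width $k\ge2$ in place of width 2.*

**Proof.** Coloring with $2^k-1$ colors is NP-hard: join a clique on $2^k-4$ new vertices to an instance of 3-coloring. Given a graph on $[n]$ with at least one edge, use the dataset of Theorem 4.1 with $T=2k^2n\lceil\alpha\rceil+1$.

Suppose the graph is properly colored by the nonempty sets $S\subseteq[k]$. Let $w_S\in\mathbb R^k$ have entries $1/|S|$ on $S$ and $-1$ elsewhere, and put $s(z)=\sum_j\sigma(z^{(j)})$. Then $s(w_S)=1$, and for $S\ne S'$,
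$$s(w_S+w_{S'})=\frac{|S\cap S'|}{|S|}+\frac{|S\cap S'|}{|S'|}\le2-\frac1k.$$
Let the $v$-th column of $U$ be $w_S$, where $S$ is the color of $v$. The network $\mathcal F(x)=2+k\,(s(Ux)/T-2)$ equals 2 at vertex samples and is at most 1 at edge samples. A perturbation of norm at most $\alpha$ changes it by at most $k^2n\alpha/T<1/2$, so it is robust.

Conversely, for a correct network of width $k$, the sets $S_v\subseteq P\subseteq[k]$ from Step 2 of Theorem 4.1 form a proper coloring, by the same concavity argument. If $P\ne[k]$, there are at most $2^{k-1}$ colors. If $P=[k]$, the empty set does not occur. Hence at most $2^k-1$ colors are used. ∎
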